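\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Short Proofs on Feedback and Cost Variability for Simple-Dispersion Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mahmood and Wagner proved that, under an almost-sure cost constraint, feedback leaves the second-order coding rate of a discrete memoryless channel unchanged. Their theorem assumes a simple-dispersion channel with positive dispersion, and a cost threshold strictly between the smallest letter cost and the cost at which the capacity saturates. We give a short, self-contained proof under the same assumptions. The converse treats the conditional variance of the information density as a second cost function. It needs three product output distributions, Chebyshev's inequality and one Taylor expansion. It does not modify the code, mix over types or invoke a martingale central limit theorem. Under these assumptions we also give a direct proof of their other theorem, that mean and variance cost constraints with a positive variance allowance strictly improve the second-order rate. This proof does not require the optimal input distribution to be unique.
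\end{abstract}

\section{Introduction}

The best codes of blocklength $n$ and fixed error probability $\epsilon$ for a discrete memoryless channel (DMC) carry about $nC+r\sqrt n$ nats, where $C$ is the capacity. The coefficient $r$ is the second-order coding rate (SOCR) \cite{strassen,hayashi,ppv}. Feedback cannot change $C$, but for some channels it increases $r$ \cite{wsa}.

When input letters have costs, the SOCR also depends on how the cost is limited. Let $c(X^n)$ be the cost per letter of the transmitted word. The almost-sure (a.s.) constraint is
\begin{align}
c(X^n)\le\Gamma\quad\text{with probability one}. \label{as}
\end{align}
The mean and variance constraints of \cite{mw-mv} are
\begin{align}
\mathbb E[c(X^n)]\le\Gamma,\qquad \operatorname{Var}(c(X^n))\le\frac Vn. \label{mv}
\end{align}
Write $r_{\text{a.s.}}$ and $r_{\text{a.s.,fb}}$ for the optimal SOCR under \eqref{as} without and with feedback, and $r_{\text{m.v.}}$ for the optimal SOCR under \eqref{mv} without feedback. The two theorems of Mahmood and Wagner \cite{mw} state that
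\begin{align}
r_{\text{m.v.}}(\epsilon,\Gamma,V)>r_{\text{a.s.}}(\epsilon,\Gamma)=r_{\text{a.s.,fb}}(\epsilon,\Gamma) \label{chain}
\end{align}
for $\epsilon\in(0,1)$ and $V>0$. Here $\Gamma$ lies strictly between the smallest letter cost and the cost at which the capacity saturates. The channel is assumed to be simple-dispersion, meaning that all optimal input distributions have the same dispersion $V(\Gamma)$, and this dispersion must be positive. For the strict inequality, \cite{mw} also assumes that the optimal input distribution is unique. We prove both parts of \eqref{chain}, without the uniqueness assumption.

Most of the work in \cite{mw} goes into the converse with feedback, and this is the part we mainly simplify. The centered information density of a feedback code is a martingale. Its accumulated conditional variance is random, because the encoder chooses its inputs after seeing the noise. Two observations deal with this.
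\begin{itemize}
\item The accumulated variance is a \emph{linear} function of the input type, just like the cost. Requiring it to be at least $V(\Gamma)+\delta$, or at most $V(\Gamma)-\delta$, is therefore one more cost constraint. Either requirement excludes every optimal input and so lowers the capacity. The first-order strong converse then disposes of each case with a single output distribution.
\item In the remaining case the variance is within $\delta$ of $V(\Gamma)$. We do not need this to hold almost surely. Markov's inequality, applied to an explicit solution of the heat equation, bounds the probability that the variance is in this range \emph{and} the martingale is large.
\end{itemize}

For the strict inequality in \eqref{chain}, we let the encoder give up with a small probability $p$ and send a cheap word. This loses $O(p)$ in SOCR, while the cost saved buys a gain of order $\sqrt p$.

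\subsection{Related Work}

The SOCR under \eqref{as} without feedback is due to Hayashi \cite{hayashi}; see also Kostina and Verd\'u \cite{kv}. The feedback converse for simple-dispersion DMCs without costs is due to Wagner, Shende and Altu\u{g} \cite[Theorem 3]{wsa}. It builds on the code modification that Fong and Tan \cite{ft} used for parallel Gaussian channels. The proof in \cite{mw} extends that argument to \eqref{as} and corrects some of its definitions. The method of \cite{wsa} has also been adapted to identification with feedback \cite{mdj}. The proofs in \cite{wsa} and \cite{mw} are the closest earlier work, and Table~\ref{compare} compares the latter with ours.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Step & Mahmood and Wagner \cite{mw} & This paper\\
\hline
Encoder & modified for the good types and for each bad type & unchanged\\
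Output distributions & mixture over all $n$-types & three fixed product distributions\\
Mean of the information density & bound involving $C'(\Gamma)$ & saddle-point inequality\\
Bad types & Azuma's inequality and a union bound over types & Chebyshev's inequality, twice\\
Good types & martingale Berry--Esseen theorem \cite{bolthausen} & one Taylor expansion\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs of the feedback converse.}
\label{compare}
\end{table}

Our tools are classical, and the contribution lies in how they are combined. Lemma~\ref{saddle} is the saddle-point property of mutual information \cite{kemperman}. Lemma~\ref{cc} is Shannon's threshold decoding argument \cite{shannon} for constant-composition codes, as in \cite{hayashi,kv}. Lemma~\ref{change} is the usual change of measure \cite{wolfowitz,ppv}, and combining it with Chebyshev's inequality is the classical proof of the strong converse with feedback \cite{wolfowitz}. Lemma~\ref{gauss} is a one-sided form of Lindeberg's method \cite{lindeberg}, with L\'evy's device of timing a martingale by its conditional variance \cite{levy,billingsley}. We take the martingale and its filtration from \cite{wsa,mw}.

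The proof of the strict inequality in \cite{mw} is a short calculation from the exact formula for $r_{\text{m.v.}}$ in \cite{mw-mv}. Mahmood, Wagner and Wilde \cite{mww} have since shown that the optimizer in that formula has exactly two support points. Our argument bypasses the formula, and accordingly gives only a lower bound on $r_{\text{m.v.}}$. The comparison of $\sqrt p$ with $p$ already drives the calculation in \cite{mw}. Sacrificing some transmissions to save cost is a known device for expected cost constraints \cite[Theorem 77]{polyanskiy}, \cite{kv}.

\section{Preliminaries}

Let $W$ be a DMC with finite input alphabet $\mathcal A$ and finite output alphabet $\mathcal B$. We discard any output letter that no input can produce. Logarithms are natural, $\Phi$ is the standard normal distribution function, and $t(x^n)$ is the type of $x^n$. For an input distribution $P\in\mathcal P(\mathcal A)$ with output distribution $PW$, and for $Q\in\mathcal P(\mathcal B)$, put
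\begin{align}
D(W\|Q|P):=\sum_{a:P(a)>0}P(a)\,D(W(\cdot|a)\|Q)=I(P,W)+D(PW\|Q). \label{golden}
\end{align}
This quantity is linear in $P$ and convex in $Q$. When $Q$ has full support, the information density relative to $Q$ is
\begin{align*}
i_Q(a,b):=\log\frac{W(b|a)}{Q(b)}.
\end{align*}

For a cost function $c:\mathcal A\to[0,c_{\max}]$, let $c(P):=\sum_aP(a)c(a)$ and $c(x^n):=c(t(x^n))$. The feasible set and the capacity-cost function are
\begin{align*}
\mathcal F:=\{P\in\mathcal P(\mathcal A):c(P)\le\Gamma\},\qquad C(\Gamma):=\max_{P\in\mathcal F}I(P,W),
\end{align*}
and $\Pi^*$ is the set of maximizers. Let $\Gamma_0:=\min_ac(a)$, and let $\Gamma^*$ be the least threshold at which $C(\cdot)$ reaches the unconstrained capacity. As in \cite{mw}, we always take $\Gamma\in(\Gamma_0,\Gamma^*)$.

\begin{lemma}\label{saddle}
Let $K\subset\mathcal P(\mathcal A)$ be nonempty, compact and convex, and let $P_K$ maximize $I(\cdot,W)$ over $K$. Then
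\begin{align*}
D(W\|P_KW|P)\le I(P_K,W)\qquad\text{for all }P\in K.
\end{align*}
\end{lemma}

\begin{IEEEproof}
For $0<\lambda<1$, let $P_\lambda=(1-\lambda)P_K+\lambda P\in K$. By linearity and \eqref{golden},
\begin{align*}
I(P_K,W)\ge I(P_\lambda,W)=D(W\|P_\lambda W|P_\lambda)\ge(1-\lambda)I(P_K,W)+\lambda D(W\|P_\lambda W|P).
\end{align*}
Hence $D(W\|P_\lambda W|P)\le I(P_K,W)$. Let $\lambda\to0$ and use the lower semicontinuity of divergence.
\end{IEEEproof}

Fix $P^*\in\Pi^*$ and let $Q^*:=P^*W$. With $K=\mathcal F$, the lemma gives
\begin{align}
D(W\|Q^*|P)\le C(\Gamma)\qquad\text{for all }P\in\mathcal F. \label{star}
\end{align}
By \eqref{golden} and \eqref{star}, every $P\in\Pi^*$ has $PW=Q^*$. Since $\Gamma>\Gamma_0$, some $P\in\mathcal F$ has full support, so \eqref{star} also shows that $Q^*$ has full support. Define
\begin{align*}
\nu_a:=\operatorname{Var}\big(i_{Q^*}(a,Y)\big)\ \text{ for }Y\sim W(\cdot|a),\qquad \nu(P):=\sum_aP(a)\nu_a.
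\end{align*}

\begin{definition}[\cite{wsa,mw}]
The channel is \emph{simple-dispersion} at $\Gamma$ if $\nu$ is constant on $\Pi^*$. The constant is denoted by $V(\Gamma)$.
\end{definition}

\begin{definition}
An $(n,N)$ \emph{feedback code} has a message $M$ uniform on $\{1,\dots,N\}$, a random seed $U$ independent of $M$, inputs $X_k=f_k(M,U,Y^{k-1})$ for $1\le k\le n$, and an estimate $\hat M=g(U,Y^n)$. Given $(M,U,X^k,Y^{k-1})$, the output $Y_k$ has law $W(\cdot|X_k)$. The code is \emph{without feedback} if each $f_k$ ignores $Y^{k-1}$. Its error probability is $\mathbb P(\hat M\ne M)$.
\end{definition}

The seed covers both private and shared randomness. The codes we construct use at most a private coin at the encoder.

Let $M^*_{\text{fb}}(n,\epsilon,\Gamma)$ be the largest $N$ for which some $(n,N)$ feedback code satisfies \eqref{as} and has error probability at most $\epsilon$. Let $M^*(n,\epsilon,\Gamma)$ be the same quantity without feedback, and let $M^*(n,\epsilon,\Gamma,V)$ be the quantity without feedback and with \eqref{mv} in place of \eqref{as}.

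\section{Main Results}

The SOCR with feedback is
\begin{align*}
r_{\text{a.s.,fb}}(\epsilon,\Gamma):=\liminf_{n\to\infty}\frac{\log M^*_{\text{fb}}(n,\epsilon,\Gamma)-nC(\Gamma)}{\sqrt n}.
\end{align*}
The rates $r_{\text{a.s.}}(\epsilon,\Gamma)$ and $r_{\text{m.v.}}(\epsilon,\Gamma,V)$ are defined in the same way from $M^*(n,\epsilon,\Gamma)$ and $M^*(n,\epsilon,\Gamma,V)$.

\subsection{Cost variability without feedback}

Both theorems use the following standard achievability statement.

\begin{lemma}\label{cc}
Let $W$ be simple-dispersion at $\Gamma$ with $V(\Gamma)>0$. Let $\epsilon'\in(0,1)$, and let $P_n\to P^*$ be any sequence in $\mathcal P(\mathcal A)$. There are $n$-types $t_n\to P^*$ with $c(t_n)\le c(P_n)$, and deterministic $(n,N_n)$ codes without feedback whose codewords all have type $t_n$, such that the error probability is at most $\epsilon'+o(1)$ and
\begin{align}
\log N_n=nI(P_n,W)+\sqrt{nV(\Gamma)}\,\Phi^{-1}(\epsilon')+O(1). \label{size}
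\end{align}
\end{lemma}

\textit{Proof:} See Appendix~\ref{app-cc}.

\begin{theorem}[cf.\ {\cite[Theorem 1]{mw}}]\label{thm-mv}
Let $\epsilon\in(0,1)$, $\Gamma\in(\Gamma_0,\Gamma^*)$ and $V>0$, and let $W$ be simple-dispersion at $\Gamma$ with $V(\Gamma)>0$. Then $r_{\text{m.v.}}(\epsilon,\Gamma,V)>r_{\text{a.s.}}(\epsilon,\Gamma)$.
\end{theorem}

\textit{Proof:} See Section~\ref{proof-mv}.

A channel with $|\Pi^*|=1$ is simple-dispersion, so this contains the statement in \cite{mw}.

\subsection{Feedback under the almost-sure constraint}

\begin{lemma}\label{change}
For every $(n,N)$ feedback code, every $Q\in\mathcal P(\mathcal B)$ of full support and every $\rho>0$,
\begin{align*}
\mathbb P\Big(\hat M=M,\ \sum_{k=1}^ni_Q(X_k,Y_k)\le\log\rho\Big)\le\frac\rho N.
\end{align*}
\end{lemma}

\begin{IEEEproof}
Condition on $U=u$. Given $M=m$, an output $y^n$ has probability $\prod_kW(y_k|f_k(m,u,y^{k-1}))$. On the event in question, this is at most $\rho\prod_kQ(y_k)$, and $m=g(u,y^n)$. Thus each $y^n$ contributes at most $(\rho/N)\prod_kQ(y_k)$. Sum over $y^n$.
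\end{IEEEproof}

\begin{theorem}[{\cite[Theorem 2]{mw}}]\label{thm-fb}
Let $\epsilon\in(0,1)$ and $\Gamma\in(\Gamma_0,\Gamma^*)$, and let $W$ be simple-dispersion at $\Gamma$ with $V(\Gamma)>0$. Then both $\log M^*_{\text{fb}}(n,\epsilon,\Gamma)$ and $\log M^*(n,\epsilon,\Gamma)$ equal
\begin{align*}
nC(\Gamma)+\sqrt{nV(\Gamma)}\,\Phi^{-1}(\epsilon)+o(\sqrt n).
\end{align*}
In particular, $r_{\text{a.s.,fb}}(\epsilon,\Gamma)=r_{\text{a.s.}}(\epsilon,\Gamma)=\sqrt{V(\Gamma)}\,\Phi^{-1}(\epsilon)$.
\end{theorem}

\textit{Proof:} See Section~\ref{proof-fb}, which does not depend on Section~\ref{proof-mv}.

\section{Proof of Theorem \ref{thm-mv}}\label{proof-mv}

Since $\Gamma<\Gamma^*$, some input distribution $P^\circ$ has $\Delta:=I(P^\circ,W)-C(\Gamma)>0$. For $\theta\in[0,1]$, the mixture $P^\theta:=(1-\theta)P^*+\theta P^\circ$ satisfies
\begin{align}
I(P^\theta,W)\ge C(\Gamma)+\theta\Delta,\qquad c(P^\theta)\le c(P^*)+\theta c_{\max}, \label{mix}
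\end{align}
by concavity of mutual information. It follows that $c(P^*)=\Gamma$, since otherwise $P^\theta$ would be feasible and better than $P^*$ for small $\theta>0$.

Fix $p\in(0,\epsilon/2)$ and put
\begin{align*}
d_n:=\sqrt{\frac V{pn}},\qquad\theta_n:=\frac{p\,d_n}{2c_{\max}}.
\end{align*}
For large $n$, take the code given by Lemma~\ref{cc} with $P_n=P^{\theta_n}$ and $\epsilon'=\epsilon-2p$. All its codewords have the same cost $c(t_n)\le\Gamma+p\,d_n/2$.

Start from any codeword and replace its letters, one at a time, by a cheapest letter. The cost falls from $c(t_n)$ to $\Gamma_0$ in steps of at most $c_{\max}/n$. For large $n$ we have $c_{\max}/n<d_n/2$ and $d_n<c(t_n)-\Gamma_0$, because $c(t_n)\to\Gamma$. So some word $z^n$ along the way satisfies
\begin{align*}
d_n/2\le c(t_n)-c(z^n)\le d_n.
\end{align*}

Now let the encoder send $z^n$ with probability $p$, independently of the message, and the codeword otherwise. Keep the decoder. Then
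\begin{align*}
\mathbb E[c(X^n)]\le c(t_n)-\frac{p\,d_n}2\le\Gamma,\qquad\operatorname{Var}(c(X^n))\le p\,d_n^2=\frac Vn,
\end{align*}
so \eqref{mv} holds. The error probability is at most $p+\epsilon'+o(1)$, which is below $\epsilon$ for large $n$. By \eqref{size} and \eqref{mix},
\begin{align*}
r_{\text{m.v.}}(\epsilon,\Gamma,V)\ge\sqrt{V(\Gamma)}\,\Phi^{-1}(\epsilon-2p)+\frac{\Delta\sqrt{V}}{2c_{\max}}\sqrt p.
\end{align*}
As $p\to0$, the first term is $\sqrt{V(\Gamma)}\,\Phi^{-1}(\epsilon)-O(p)$. For small $p$, the right side therefore exceeds $\sqrt{V(\Gamma)}\,\Phi^{-1}(\epsilon)$, which is $r_{\text{a.s.}}(\epsilon,\Gamma)$ by Theorem~\ref{thm-fb}. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm-fb}}\label{proof-fb}

Write $C=C(\Gamma)$ and $v=V(\Gamma)$. Lemma~\ref{cc} with $P_n=P^*$ and $\epsilon'\uparrow\epsilon$ gives the lower bound on $M^*$, and $M^*\le M^*_{\text{fb}}$. It remains to prove the upper bound on $M^*_{\text{fb}}$.

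Fix a real $r$, and suppose that for infinitely many $n$ some $(n,N)$ feedback code satisfies \eqref{as}, has error probability at most $\epsilon$, and has
\begin{align*}
\log N\ge nC+r\sqrt n.
\end{align*}
We must show that $r\le\sqrt v\,\Phi^{-1}(\epsilon)$. All limits in $n$ are taken along these blocklengths. Let $E:=\{\hat M=M\}$ and $T:=t(X^n)$. Then $\mathbb P(E)\ge1-\epsilon$, and $T\in\mathcal F$ almost surely. Fix $\delta,\eta>0$.

For any $Q$ of full support, put
\begin{align*}
Z_k^Q:=i_Q(X_k,Y_k)-D(W(\cdot|X_k)\|Q),\qquad S^Q:=\frac1{\sqrt n}\sum_{k=1}^nZ_k^Q.
\end{align*}
Let $\mathcal G_k:=\sigma(X^{k+1},Y^k)$ for $0\le k<n$, and $\mathcal G_n:=\sigma(X^n,Y^n)$. Given $\mathcal G_{k-1}$, the output $Y_k$ has law $W(\cdot|X_k)$. So the $Z_k^Q$ are martingale differences. They are bounded almost surely by a constant $L_Q$ that depends only on $W$ and $Q$, and hence $\mathbb E[(S^Q)^2]\le L_Q^2$. Moreover,
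\begin{align*}
\sum_{k=1}^ni_Q(X_k,Y_k)=nD(W\|Q|T)+\sqrt n\,S^Q.
\end{align*}
Lemma~\ref{change} with $\log\rho=nC+(r-\eta)\sqrt n$ therefore gives
\begin{align}
\mathbb P\Big(E,\ S^Q\le r-\eta+\sqrt n\,\big[C-D(W\|Q|T)\big]\Big)\le e^{-\eta\sqrt n}. \label{key}
\end{align}
We apply \eqref{key} with at most three choices of $Q$.

\medskip
\noindent\textit{Step 1: the variance is too large or too small.}
Let $K$ be either of the compact convex sets
\begin{align*}
\{P\in\mathcal F:\nu(P)\ge v+\delta\},\qquad\{P\in\mathcal F:\nu(P)\le v-\delta\}.
\end{align*}
We claim that $\mathbb P(E,\ T\in K)\to0$, and we may assume that $K$ is nonempty. Let $P_K$ maximize $I(\cdot,W)$ over $K$. Since the channel is simple-dispersion, $K$ does not meet $\Pi^*$. Thus $I(P_K,W)=C-2\gamma$ for some $\gamma>0$. Take
\begin{align*}
Q:=\tfrac12(P_KW+Q^*),
\end{align*}
which has full support and does not depend on $n$. By convexity, Lemma~\ref{saddle} and \eqref{star},
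\begin{align*}
D(W\|Q|P)\le\tfrac12(C-2\gamma)+\tfrac12C=C-\gamma\qquad\text{for all }P\in K.
\end{align*}
Hence \eqref{key} and Chebyshev's inequality give
\begin{align}
\mathbb P(E,\ T\in K)\le e^{-\eta\sqrt n}+\mathbb P\big(S^Q>r-\eta+\gamma\sqrt n\big)\longrightarrow0. \label{step1}
\end{align}

\medskip
\noindent\textit{Step 2: the variance is close to $v$.}
Take $Q=Q^*$. By \eqref{star}, the bracket in \eqref{key} is nonnegative, so
\begin{align}
\mathbb P\big(E,\ |\nu(T)-v|\le\delta\big)\le e^{-\eta\sqrt n}+\mathbb P\big(S^{Q^*}>r-\eta,\ |\nu(T)-v|\le\delta\big). \label{step2}
\end{align}
The conditional variance of $Z_k^{Q^*}$ given $\mathcal G_{k-1}$ is $\nu_{X_k}$, and $\frac1n\sum_k\nu_{X_k}=\nu(T)$. The last probability in \eqref{step2} is thus of the following form.

\begin{lemma}\label{gauss}
Let $Z_1,\dots,Z_n$ be martingale differences for a filtration $(\mathcal G_k)$, with $|Z_k|\le L$ and $\sigma_k^2:=\mathbb E[Z_k^2|\mathcal G_{k-1}]$. Put
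\begin{align*}
S_k:=\frac1{\sqrt n}\sum_{j\le k}Z_j,\qquad\Lambda_k:=\frac1n\sum_{j\le k}\sigma_j^2.
\end{align*}
For all $s\in\mathbb R$ and $v,\delta,\eta>0$,
\begin{align*}
\mathbb P\big(S_n\ge s+\eta,\ |\Lambda_n-v|\le\delta\big)\le\frac{\Phi\big(-s/\sqrt{v+2\delta}\big)+\kappa/\sqrt n}{\Phi\big(\eta/\sqrt{3\delta}\big)},
\end{align*}
where $\kappa$ depends only on $L$ and $\delta$.
\end{lemma}

\textit{Proof:} See Appendix~\ref{app-gauss}.

\medskip
Apply the lemma to \eqref{step2} with $s=r-2\eta$, add \eqref{step1} for the two sets $K$, and let $n\to\infty$. This yields
\begin{align*}
1-\epsilon\le\frac{\Phi\big((2\eta-r)/\sqrt{v+2\delta}\big)}{\Phi\big(\eta/\sqrt{3\delta}\big)}.
\end{align*}
Let $\delta\to0$ and then $\eta\to0$. We obtain $1-\epsilon\le\Phi(-r/\sqrt v)$, that is, $r\le\sqrt v\,\Phi^{-1}(\epsilon)$. \hfill\IEEEQED

\begin{remark}
The converse uses only that $\mathcal F$ is compact and convex and contains a distribution of full support. It therefore holds for any constraint $t(X^n)\in\mathcal F$ of this kind, provided that $\nu$ is a positive constant on the corresponding set $\Pi^*$. Taking $\mathcal F=\mathcal P(\mathcal A)$ gives the unconstrained converse \cite[Theorem 3]{wsa}.
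\end{remark}

\appendices

\section{Proof of Lemma \ref{cc}}\label{app-cc}

Fix a cheapest letter. To obtain $t_n$, round every other mass of $P_n$ down to a multiple of $1/n$ and give the remainder to that letter. Then $c(t_n)\le c(P_n)$ and $\|t_n-P_n\|_1\le2|\mathcal A|/n$. Since $Q^*$ has full support, the function $I(P,W)=H(PW)-\sum_aP(a)H(W(\cdot|a))$ is Lipschitz near $P^*$. Hence $nI(t_n,W)=nI(P_n,W)+O(1)$. Also $Q_n:=t_nW\to Q^*$, so $Q_n$ is bounded away from zero for large $n$. Put
\begin{align*}
N_n:=\Big\lceil\exp\Big(nI(t_n,W)+\sqrt{nV(\Gamma)}\,\Phi^{-1}(\epsilon')\Big)\Big\rceil,\qquad\rho:=N_n\exp(n^{1/4}).
\end{align*}
Then \eqref{size} holds. Draw $N_n$ codewords independently and uniformly from the type class of $t_n$. Say that a word $x^n$ \emph{passes} if $\sum_ki_{Q_n}(x_k,Y_k)>\log\rho$. The decoder outputs the first message whose codeword passes, or an arbitrary message if there is none.

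Given the transmitted codeword, its score is a sum of independent, uniformly bounded terms. The sum has mean $nI(t_n,W)$ and variance $nV(\Gamma)+o(n)$, and its law depends only on $t_n$. By Lindeberg's central limit theorem \cite{lindeberg}, such sums are asymptotically normal when their variance tends to infinity. So the transmitted codeword fails to pass with probability tending to $\epsilon'$.

The type class has at least $(n+1)^{-|\mathcal A|}e^{nH(t_n)}$ elements \cite[Lemma 2.3]{ck}. The uniform law on it is therefore at most $(n+1)^{|\mathcal A|}$ times the product law $t_n^{\otimes n}$. Under that product law, $\prod_kW(y_k|X_k)/Q_n(y_k)$ has mean one for each fixed $y^n$. The other codewords are independent of $Y^n$, so by Markov's inequality the probability that any of them passes is at most
\begin{align*}
N_n(n+1)^{|\mathcal A|}/\rho=(n+1)^{|\mathcal A|}\exp(-n^{1/4})\longrightarrow0.
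\end{align*}
Some codebook has error probability no larger than the average over codebooks. \hfill\IEEEQED

\section{Proof of Lemma \ref{gauss}}\label{app-gauss}

The sequence $\Lambda_k$ is nondecreasing, and $\Lambda_k$ is $\mathcal G_{k-1}$-measurable. Hence the variables $Z_k\mathbf 1\{\Lambda_k\le v+\delta\}$ are again martingale differences bounded by $L$, and their normalized accumulated variance never exceeds $v+\delta$. They coincide with the $Z_k$, and have the same conditional variances, on the event to be bounded. We may therefore assume that $\Lambda_n\le v+\delta$ always.

On the strip $\mathbb R\times[0,v+\delta]$, define
\begin{align*}
u(x,w):=\Phi\Big(\frac{x-s}{\sqrt{v+2\delta-w}}\Big).
\end{align*}
Differentiation gives $u_w+\frac12u_{xx}=0$. Since $v+2\delta-w\ge\delta$, the partial derivatives of $u$ of order at most three are bounded by a constant depending only on $\delta$. Taylor's formula at $(S_{k-1},\Lambda_{k-1})$ gives
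\begin{align*}
u(S_k,\Lambda_k)-u(S_{k-1},\Lambda_{k-1})=u_x\frac{Z_k}{\sqrt n}+u_w\frac{\sigma_k^2}n+\frac12u_{xx}\frac{Z_k^2}n+R_k,\qquad|R_k|\le\kappa n^{-3/2},
\end{align*}
with $\kappa$ depending only on $L$ and $\delta$. Given $\mathcal G_{k-1}$, the first term on the right has mean zero, and the next two have total mean $(u_w+\frac12u_{xx})\sigma_k^2/n=0$. Summing over $k$, we get
\begin{align*}
\mathbb E[u(S_n,\Lambda_n)]\le u(0,0)+\frac\kappa{\sqrt n}=\Phi\Big(\frac{-s}{\sqrt{v+2\delta}}\Big)+\frac\kappa{\sqrt n}.
\end{align*}
If $S_n\ge s+\eta$ and $\Lambda_n\ge v-\delta$, then $u(S_n,\Lambda_n)\ge\Phi(\eta/\sqrt{3\delta})$. Since $u\ge0$, Markov's inequality completes the proof. \hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{strassen}
V. Strassen, ``Asymptotische Absch\"atzungen in Shannons Informationstheorie,'' in \emph{Trans. Third Prague Conf. Inf. Theory}, 1962, pp. 689--723.

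\bibitem{hayashi}
M. Hayashi, ``Information spectrum approach to second-order coding rate in channel coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 11, pp. 4947--4966, 2009.

\bibitem{ppv}
Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 5, pp. 2307--2359, 2010.

\bibitem{wsa}
A. B. Wagner, N. V. Shende, and Y. Altu\u{g}, ``A new method for employing feedback to improve coding performance,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 11, 2020, arXiv:1908.11428.

\bibitem{mw-mv}
A. Mahmood and A. B. Wagner, ``Channel coding with mean and variance cost constraints,'' arXiv:2401.16417, 2024.

\bibitem{mw}
A. Mahmood and A. B. Wagner, ``Improved channel coding performance through cost variability,'' arXiv:2407.05260, 2024.

\bibitem{kv}
V. Kostina and S. Verd\'u, ``Channels with cost constraints: Strong converse and dispersion,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 5, 2015, arXiv:1401.5124.

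\bibitem{ft}
S. L. Fong and V. Y. F. Tan, ``A tight upper bound on the second-order coding rate of the parallel Gaussian channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 10, 2017, arXiv:1703.05932.

\bibitem{mdj}
M. A. Mross, C. Deppe, and E. A. Jorswieck, ``The second-order coding rate of identification with noiseless feedback,'' arXiv:2611.41107, 2026.

\bibitem{bolthausen}
E. Bolthausen, ``Exact convergence rates in some martingale central limit theorems,'' \emph{Ann. Probab.}, vol. 10, no. 3, pp. 672--688, 1982.

\bibitem{kemperman}
J. H. B. Kemperman, ``On the Shannon capacity of an arbitrary channel,'' \emph{Indag. Math. (Proc.)}, vol. 77, no. 2, pp. 101--115, 1974.

\bibitem{shannon}
C. E. Shannon, ``Certain results in coding theory for noisy channels,'' \emph{Inf. Control}, vol. 1, no. 1, pp. 6--25, 1957.

\bibitem{wolfowitz}
J. Wolfowitz, \emph{Coding Theorems of Information Theory}, 3rd ed. Springer, 1978.

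\bibitem{lindeberg}
J. W. Lindeberg, ``Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung,'' \emph{Math. Z.}, vol. 15, pp. 211--225, 1922.

\bibitem{levy}
P. L\'evy, \emph{Th\'eorie de l'addition des variables al\'eatoires}. Gauthier-Villars, 1937.

\bibitem{billingsley}
P. Billingsley, ``The Lindeberg--L\'evy theorem for martingales,'' \emph{Proc. Amer. Math. Soc.}, vol. 12, pp. 788--792, 1961.

\bibitem{mww}
A. Mahmood, A. B. Wagner, and M. M. Wilde, ``Communication over classical--quantum channels under mean and variance cost constraints,'' arXiv:2612.12406, 2026.

\bibitem{polyanskiy}
Y. Polyanskiy, ``Channel coding: Non-asymptotic fundamental limits,'' Ph.D. dissertation, Princeton University, 2010.

\bibitem{ck}
I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.

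\end{thebibliography}

\end{document}
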